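# Nash Bargaining with Outside Options in Cooperative D2D Communication: Uniqueness, Sensitivity and Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative device-to-device (D2D) communication, cellular users (CUs) pay their relays with transmission time. We ask what the Nash bargaining solution predicts when each user threatens to leave for its best alternative partner, and whether this prediction can be learned. With payment in money, such bargaining can leave a continuum of outcomes. We prove that with payment in time the outcome is unique whenever the proportionally fair matching is unique. Its payoffs extend continuously to all networks. With $M$ CUs, their worst-case sensitivity to relative errors in the relay rates is $\Theta(M^{3/2})$. Up to logarithmic factors, $M^3/\varepsilon^2$ samples per link are sufficient for accuracy $\varepsilon$, and necessary for small $\varepsilon$. No gap assumption is needed.

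**Index Terms.** Cooperative D2D communication, matching game, balanced outcome, incomplete information.

## I. Introduction

Cooperative D2D communication rests on a barter. A D2D transmitter relays the uplink traffic of a CU and receives part of the CU's frame. The network must decide who cooperates with whom and how each frame is divided, usually without knowing the relay rates.

Yuan, Yang, Feng and Hu [1] divide the frame by the Nash bargaining solution (NBS), with no cooperation as the disagreement point, and learn a stable matching for these fixed shares. Competition then has no effect on the shares. Suppose that two CUs can each roughly double their rate through the only useful relay. One gains about 50%, while the other gains nothing and may not raise its offer. An arbitrarily small estimation error exchanges their roles. This motivates us to take each user's best alternative partner as its disagreement point.

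In the literature, stable outcomes with negotiable terms are studied for spectrum sharing in [2]. Bargaining against outside options gives the *balanced outcomes* of Rochford [3]. With money, they can be computed in polynomial time [4] and reached by local dynamics [5], but need not be unique. Without side payments, Moldovanu [6] proves existence. The authors of [7] learn approximately stable outcomes with transfers, but not a particular bargained division. The authors of [8] show that core allocations of assignment games can have $\ell_1$ Lipschitz constant $\Omega(M)$. We know of no earlier uniqueness theorem, sensitivity bound or learning rate for balanced outcomes with time sharing.

This paper provides all three, together with matching lower bounds and a convergence rate for rebargaining. The key observation is that each matched pair has a *level*, which rises by at least one along the D2D pair's threat and falls by at most one along the CU's threat. The exponent $3/2$ comes from an energy estimate for a random walk on these levels.

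Several tools are borrowed. The link between balancing and random-turn games is from [9]. Comparison principles and perturbation by a running payoff are standard for tug-of-war [10]. The energy estimate was suggested by the spread argument in [11], and the statistical lower bound uses a theorem of [12].

## II. System Model and Problem Formulation

### A. System Model

Following [1], there are $M$ CUs, $N\ge M$ D2D pairs and a base station (BS). CU $m$ has direct rate $R^C_m>0$. If it cooperates with D2D pair $n$ under time allocation $\alpha$, their rates are $(1-\alpha)R^C_{mn}$ and $\alpha R^D_n$. As in [1], $R^D_n$ does not depend on the channel. Unlike [1], we allow every $\alpha\in[0,1]$. The network is described by the *gains* $\gamma_{mn}=R^C_{mn}/R^C_m>0$.

*Information Assumption:* The direct rates are known and the relay rates are not. Each frame of cooperation gives an independent sample $r^C_{mn}$ with mean $R^C_{mn}$, which is reported truthfully. The relative error $r^C_{mn}/R^C_{mn}-1$ is sub-Gaussian with variance proxy $\nu^2$.

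### B. Bargaining Based Framework

*1) Stable outcomes:* An *outcome* $(\mu,x,z)$ consists of a matching $\mu$, the fractions $z_n=1-\alpha_n$ and the normalized CU rates $x_m=\gamma_{m\mu(m)}z_{\mu(m)}$. Unmatched users have $x_m=1$ or $z_n=1$. The outcome is *stable* if

$$x_m\ge1,\qquad x_m\ge\gamma_{mn}z_n\qquad\text{for all }m,n.$$

In the variables $\ln x_m$ and $-\ln z_n$, this is stability in the assignment game with values $\ln\gamma_{mn}$. Call $\mu$ *optimal* if it maximizes the product of its gains, which is the proportional fairness criterion. By [13, Ch. 8], stable outcomes exist and their matchings are optimal. Moreover, stable payoffs form a stable outcome with every optimal matching. We call $\gamma$ *generic* if its optimal matching is unique.

*2) Balanced outcomes:* For a matched pair $(m,n)$, the outside options are

$$A=\max\Big\{1,\max_{n'\ne n}\gamma_{mn'}z_{n'}\Big\},\qquad B=\max\Big\{0,\max_{m'\ne m}\Big(1-\frac{x_{m'}}{\gamma_{m'n}}\Big)\Big\}.$$

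Here $A$ is the best normalized rate that CU $m$ can obtain elsewhere, and $B$ is the largest share that another CU would concede to $n$. The NBS maximizes $((1-\alpha)\gamma_{mn}-A)(\alpha-B)$ over $[B,\,1-A/\gamma_{mn}]$, so it is the midpoint of this interval.

**Definition 1.** A stable outcome is *balanced* if every matched pair uses this midpoint.

Freezing $A=1$ and $B=0$ gives the time allocation of [1], before clipping.

## III. Learning the Balanced Outcome with Incomplete Information

### A. Equivalent Fixed-Point Model

Fix an optimal matching with $k\le M$ pairs, numbered so that CU $i$ is matched with D2D pair $i$. The case $k=0$ is trivial. Regard the pairs as nodes $1,\dots,k$, and add a node $0$ with $z_0=1$. For distinct nonzero $i,j$, put

$$g_{ij}=\frac{\gamma_{ij}}{\gamma_{ii}},\qquad g_{i0}=\frac{\max\{1,\gamma_{in}: n\text{ unmatched}\}}{\gamma_{ii}},\qquad g_{0j}=\max\{1,\gamma_{mj}: m\text{ unmatched}\}.$$

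For a positive vector $z$, each *arc* $(i,j)$ of distinct nodes has tightness $\rho_{ij}=g_{ij}z_j/z_i$. For $i\neq0$, define

$$L_i(z)=\max_{j\ne i}g_{ij}z_j,\qquad U_i(z)=\min_{j\ne i}\frac{z_j}{g_{ji}},\qquad F_i=\frac{L_i+U_i}{2},$$

where $j$ may be $0$. Stability means that all $\rho_{ij}\le1$, or equivalently $L\le z\le U$. Balance adds $z=F(z)$. The map $F$ is monotone, and $F(\kappa z)\le\kappa F(z)$ for $\kappa\ge1$, with $z_0$ held at $1$.

Let $a_i=\max_j\rho_{ij}$ and $b_i=\max_j\rho_{ji}$. Then $z=F(z)$ reads

$$a_i+1/b_i=2.\tag{1}$$

Choose *pointers* $\sigma(i),\tau(i)$ with $\rho_{i\sigma(i)}=a_i$ and $\rho_{\tau(i)i}=b_i$. They record the threats of the CU and of the D2D pair, respectively. Call $z$ *grounded* if $\tau$ can be chosen so that iterating it from any node leads to $0$.

**Lemma 1.** Let $z,z'$ be positive fixed points of $\lambda F$, where $\lambda\ge1$. If $z$ is grounded, then $z'\le z$.

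*Proof:* Suppose $\kappa=\max_i z'_i/z_i>1$, attained at $i$. Then $L_i(z')\le\kappa L_i(z)$ and

$$U_i(z')\le z'_{\tau(i)}/g_{\tau(i)i}\le\kappa U_i(z).$$

Since $z'_i=\kappa z_i$, these are all equalities. Thus $z'_{\tau(i)}=\kappa z_{\tau(i)}$. Iterating gives $z'_0=\kappa z_0$, a contradiction. ∎

Call $1/(1-\rho_{ij})$ the *level* of an arc, and $\ell_i=1/(1-a_i)$ the level of node $i$.

**Lemma 2.** At a balanced outcome of a generic network, all $\rho_{ij}<1$. Whenever the respective pointer is nonzero,

$$\ell_{\tau(i)}\ge\ell_i+1,\qquad \ell_{\sigma(i)}\ge\ell_i-1.\tag{2}$$

In particular, the outcome is grounded for every choice of $\tau$.

*Proof:* By (1), $a_i=1$ if and only if $b_i=1$. An arc with $\rho=1$ can therefore be extended forwards and backwards through every nonzero node. This produces a directed cycle of such arcs, possibly through $0$.

For each arc $(i,j)$ of the cycle, rematch CU $i$ with D2D pair $j$. Here $0$ stands for the unmatched user, or the option of staying alone, that attains the maximum defining $g$. The payoffs are unchanged, so we obtain a second optimal matching. This contradicts genericity.

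Now (1) is equivalent to

$$\frac1{1-b_i}=\frac1{1-a_i}+1.\tag{3}$$

Thus the highest arc leaving $i$ has level $\ell_i$, and the highest arc entering $i$ has level $\ell_i+1$. Since $(\tau(i),i)$ leaves $\tau(i)$ and $(i,\sigma(i))$ enters $\sigma(i)$, we get (2). The first inequality excludes cycles of $\tau$. ∎

**Theorem 1.** A generic network has exactly one balanced outcome. Every network has balanced payoffs $(x^*,z^*)$ that are coordinatewise at least as large as all other balanced payoffs. The map $\Phi(\gamma)=(\ln x^*,\ln z^*)$ is continuous.

*Proof:* For an optimal matching, the stable vectors $z$ form a nonempty compact convex set. Replacing one coordinate $z_i$ by $F_i(z)$ preserves stability. The average of these $k$ updates is $z+(F(z)-z)/k$, so Brouwer's theorem gives a balanced outcome. Lemmas 1 and 2 give uniqueness for generic $\gamma$.

Next, take any $\gamma$ and any optimal $\mu$. Slightly raising the gains in $\mu$ and lowering the others makes $\mu$ uniquely optimal. Let this perturbation vanish along a subsequence on which $z$ converges and $\tau$ is constant. The limit $z^*$ is balanced and grounded for $(\gamma,\mu)$.

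Let $(\mu',x',z')$ be any balanced outcome. Then $(\mu,x',z')$ is stable, and it is also balanced. Indeed, the condition is unchanged for pairs in both matchings. In any other pair of $\mu$, both users can obtain their payoffs elsewhere through $\mu'$, so $a_i=b_i=1$. Lemma 1 gives $z'\le z^*$, and hence $x'\le x^*$.

Finally, consider a sequence of networks converging to $\gamma$, with their grounded outcomes. Every subsequence has a further subsequence with constant $\mu,\tau$ and convergent payoffs. Its limit is balanced and grounded, so it equals $(x^*,z^*)$. ∎

**Remark 1.** Let $M=N=2$, with diagonal gains $4$ and other gains $3$. The unique balanced outcome has $\alpha_1=\alpha_2=1/5$, whereas [1] gives $3/8$. If the D2D rates depended on the channel through $R^D_{mn}=\gamma_{mn}$, utility would be transferable. Every $\alpha_1=\alpha_2\in[1/4,1/2]$ would then be balanced. So the assumption on $R^D_n$ cannot simply be dropped.

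### B. Sensitivity to the Relay Rates

Let $\gamma$ be generic. With the pointers frozen, the balanced vector solves

$$2z_i=g_{i\sigma(i)}z_{\sigma(i)}+z_{\tau(i)}/g_{\tau(i)i}.\tag{4}$$

Consider the walk that moves from $i$ to $\tau(i)$ or $\sigma(i)$ with respective probabilities

$$p_i=\frac1{2b_i}=\frac{1+1/\ell_i}{2},\qquad q_i=\frac{a_i}{2}=\frac{1-1/\ell_i}{2}.$$

It is absorbed at $0$, by Lemma 2. If $P$ is its transition matrix on the nonzero nodes, the matrix of (4) is similar to $2(I-P)$, and is therefore nonsingular.

Start the walk at a node $o$, and let $G_i$ be its expected number of visits to $i$. Differentiating (4) gives

$$d\ln z_i=q_i\big(d\ln z_{\sigma(i)}+d\ln g_{i\sigma(i)}\big)+p_i\big(d\ln z_{\tau(i)}-d\ln g_{\tau(i)i}\big).$$

Hence

$$d\ln z_o=\sum_{(i,j)}f_{ij}\,d\ln g_{ij},\qquad f_{ij}=q_iG_i\mathbf 1\{\sigma(i)=j\}-p_jG_j\mathbf 1\{\tau(j)=i\},\tag{5}$$

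where node $0$ has no pointers. The walk may take order $k^2$ steps. We show that its contributions to (5) must then largely cancel.

Call an arc between nonzero nodes *mutual* if $\rho_{ij}=a_i=b_j$. Such an arc has $\ell_i=\ell_j+1$. Take a maximal directed path of mutual arcs, possibly a single node, delete its nodes, and repeat. This partitions the nodes into *chains*. On each chain arc $(i,j)$, choose $\sigma(i)=j$ and $\tau(j)=i$. Choose the remaining pointers arbitrarily among the maximizers. Define

$$\mathcal E=\sum_{\text{chains }(i_1,\dots,i_h)}\Big(G_{i_1}^2+\sum_{r<h}(G_{i_r}-G_{i_{r+1}})^2+G_{i_h}^2\Big).$$

**Lemma 3.** For every starting node, $\mathcal E\le4k(k+1)$ and $\sum|f_{ij}|\le3k^{3/2}$.

*Proof:* We first separate the chains. Equality in (2) means that the pointer uses a mutual arc. By maximality, that arc either belongs to the chain or leads to an earlier chain. Give a node $i$ in the $r$th chain the height $y_i=\ell_i-r\varepsilon_0$. For small $\varepsilon_0>0$, the heights still satisfy (2), and two heights differ by an integer only within a chain.

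Next we count crossings. For real $y$, let

$$W(y)=\{i\ne0:y-1<y_i\le y\},\qquad \Gamma(y)=\sum_{i\in W(y)}G_i.$$

The walk leaves $\{i\neq0:y_i\le y\}$ at most once more than it enters it. Every $\tau$-step from $W(y)$ is an exit, and every entry is a $\sigma$-step from $W(y+1)$. Thus

$$\sum_{i\in W(y)}p_iG_i\le1+\sum_{i\in W(y+1)}q_iG_i.\tag{6}$$

Since $p_i\ge1/2\ge q_i$, we have $\Gamma(y)\le\Gamma(y+1)+2$. At most $k$ integers $y$ have nonempty $W(y)$, and the $j$th largest of them has $\Gamma(y)\le2j$. Summing this bound, and then summing (6), over these integers gives

$$\sum_iG_i\le k(k+1),\qquad \sum_iG_i/\ell_i\le k.\tag{7}$$

Now put $G(y_i)=G_i$, and $G(y)=0$ elsewhere. By the separation of the chains,

$$\mathcal E=\sum_y\big(G(y)-G(y+1)\big)^2=2\sum_iG_i\big(G_i-G(y_i+1)\big)=2\sum_iG_i\big(\Gamma(y_i)-\Gamma(y_i+1)\big).$$

The last equality holds because each pair with $0<y_i-y_j<1$ contributes $G_iG_j$ once with each sign. Therefore $\mathcal E\le4\sum_iG_i\le4k(k+1)$.

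Finally, replacing all $p_i,q_i$ by $1/2$ in (5), with $G$ fixed, changes $\sum|f_{ij}|$ by at most $\sum_iG_i/\ell_i$. The resulting sum is at most $\frac12\sum_y|G(y)-G(y+1)|$, which has at most $2k$ nonzero terms. By (7) and the Cauchy–Schwarz inequality,

$$\sum|f_{ij}|\le k+\tfrac12\sqrt{2k\mathcal E}\le3k^{3/2}.\qquad∎$$

To pass through changes of matching and pointers, we use the following fact.

**Lemma 4.** Let $\phi$ be continuous on an interval, and let $\phi_1,\dots,\phi_J$ be $C^1$ functions on open sets. Suppose that for all but finitely many $t$, some $j$ has $\phi(t)=\phi_j(t)$ and $|\phi_j'(t)|\le C$. Then $\phi$ is $C$-Lipschitz.

*Proof:* Up to a finite set, any subinterval $I$ splits into Borel sets $I_j$ on which the hypothesis holds with index $j$. The image $\phi(I_j)$ has measure at most $C|I_j|$. So the interval $\phi(I)$ has length at most $C|I|$. ∎

**Theorem 2.** For all networks $\gamma,\gamma'$,

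$$\|\Phi(\gamma)-\Phi(\gamma')\|_\infty\le7M^{3/2}\max_{m,n}|\ln\gamma_{mn}-\ln\gamma'_{mn}|.$$

*Proof:* Denote the maximum by $\Delta$. By continuity, we may assume that no two matchings have the same product at $\gamma$. The segment from $\ln\gamma$ to $\ln\gamma'$, parametrized by $[0,1]$, is then generic at all but finitely many points.

At a generic point, freeze the matching, the pointers of Lemma 3 and the maximizers in $g_{i0},g_{0j}$. There are finitely many such choices, and each defines a smooth local solution of (4). Every $\ln g_{ij}$ has derivative at most $2\Delta$ in absolute value. By (5) and Lemma 3, the corresponding bounds for $\ln z_i$ and $\ln x_i=\ln\gamma_{ii}+\ln z_i$ are $6k^{3/2}\Delta$ and $7k^{3/2}\Delta$. Coordinates of unmatched users agree with the zero function. Apply Lemma 4 to each coordinate. ∎

### C. Learning Algorithm

Theorem 2 lets the network learn the payoffs without having to identify the true optimal matching.

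> **Algorithm 1: Sampling and Rebargaining**
>
> 1. Run $T$ sweeps of $N$ frames. In frame $j$ of a sweep, CU $m$ cooperates with D2D pair $m+j \pmod N$.
> 2. Form $\hat\gamma$ from the sample means, replacing any nonpositive entry by $1$.
> 3. The BS selects an optimal matching for $\hat\gamma$.
> 4. Start from zero offers, $z(0)=\mathbf 1$, and iterate $z(r+1)=F(z(r))$ using $\hat\gamma$.

**Theorem 3.** Let $\varepsilon,\delta\in(0,1)$. If

$$T\ge392\,\nu^2M^3\varepsilon^{-2}\ln(2MN/\delta),$$

then in every network $\|\Phi(\hat\gamma)-\Phi(\gamma)\|_\infty\le\varepsilon$ with probability at least $1-\delta$.

*Proof:* Let $\xi$ be the largest relative error of a sample mean. With probability at least $1-\delta$, a union bound gives

$$\xi\le\nu\sqrt{2\ln(2MN/\delta)/T}\le\frac{\varepsilon}{14M^{3/2}}.$$

Then $|\ln\hat\gamma_{mn}-\ln\gamma_{mn}|\le2\xi$, and Theorem 2 applies. ∎

### D. Implementation Issues

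In step 4, each pair needs only its two best alternative offers. The iterates are messages, and only the final one, clipped at $1$, is used for transmission. We now bound the number of rounds.

**Theorem 4.** For any network, any optimal matching and $\varepsilon\in(0,1)$, we have $z^*\le z(r)\le e^\varepsilon z^*$ whenever

$$r\ge9k^2\big(\lceil\ln\max_i\gamma_{ii}\rceil+2\lceil\log_2(1/\varepsilon)\rceil\big).$$

*Proof:* We construct upper barriers. Let $\lambda=1/\cos\omega$ with $0<\omega\le1/(2k)$. Since $U\le1$, $L(z^*)\le z^*$ and $\lambda<1.14$, the map $\lambda F$ preserves a box $[z^*,\kappa z^*]$ for a large $\kappa$ independent of $\lambda$. It therefore has a fixed point $z^\lambda$ in that box. There, $a_i+1/b_i=2\cos\omega$.

The function

$$\psi(t)=\frac{\sin((t-1)\omega)}{\sin(t\omega)}=\cos\omega-\sin\omega\cot(t\omega)$$

increases from $0$ to $\infty$ on $(1,\pi/\omega)$, and $\psi(t)+1/\psi(t+1)=2\cos\omega$. Redefine $\ell_i=\psi^{-1}(a_i)$. Since $a_i<2\cos\omega=\psi(\pi/\omega-1)$, we get $b_i=\psi(\ell_i+1)$. So (2) holds again, and $z^\lambda$ is grounded. Lemma 1 and the subsequence argument of Theorem 1 show that $z^\lambda$ is continuous in $\lambda$, with limit $z^*$ at $\lambda=1$.

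We claim that all $\ell_i\le\pi/(2\omega)+k$. Otherwise, take a node $i$ of highest level. Since $\psi(t)>1$ for $t>\pi/(2\omega)+1/2$, it has $\tau(i)=0$ and $\rho_{0i}>1$. Following $\sigma$ from $i$ reaches $0$ or repeats a node within $k$ steps, and by (2) all these arcs have $\rho>1$. This gives a cycle whose product of tightnesses exceeds $1$. But that product does not depend on $z$, and it is at most $1$ at $z^*$.

The walk associated with $z^\lambda$ has $p_i=1-q_i$ and

$$q_i=\frac{\lambda a_i}{2}\le\frac{1+\tan\omega\tan(k\omega)}2\le\frac12\Big(1+\frac1{3k}\Big).$$

Now (6), with heights $\ell_i$, gives $\Gamma(y)\le3+(1+1/k)\Gamma(y+1)$. Hence $\sum_iG_i\le\sum_{j\le k}3ej\le9k^2$. With frozen pointers, $d\ln z^\lambda_o/d\ln\lambda=\sum_iG_i$. Since $-\ln\cos\omega\ge\omega^2/2$, Lemma 4 yields

$$z^*\le z^\lambda\le\lambda^{9k^2}z^*\qquad\text{for }0\le\ln\lambda\le1/(8k^2).\tag{8}$$

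For $\kappa\ge1$ we have $F(\kappa z^\lambda)\le(\kappa/\lambda)z^\lambda$. Thus, once $z(r)\le e^Dz^*$, all iterates after a further $\lceil D/\ln\lambda\rceil$ rounds lie below $z^\lambda$.

Initially we may take $D=\ln\max_i\gamma_{ii}$. By (8), the choice $\ln\lambda=1/(9k^2)$ gives $D=1$ after $9k^2\lceil\ln\max_i\gamma_{ii}\rceil$ rounds. Thereafter, the choice $\ln\lambda=D/(18k^2)$ halves $D$ every $18k^2$ rounds. Monotonicity gives $z(r)\ge z^*$ throughout. ∎

## IV. Worst-Case Results

We show that the powers of $M$ in Theorems 2 and 3 are optimal. For $M=N$, let

$$\mathcal R(M,T)=\inf_{\hat\alpha}\ \sup\ \big(\mathbb E\|\hat\alpha-\alpha^*\|_\infty^2\big)^{1/2},\qquad \alpha^*=\mathbf 1-z^*.$$

The infimum is over all estimators using $T$ samples per link. The supremum is over all networks and sample laws satisfying the Information Assumption.

We use the following consequence of [12, Theorem 1]. Given $Y\sim\mathcal N(\vartheta,I_J)$ with $\vartheta\in[-1,1]^J$ and $J$ large, every estimator of $J^{-1}\sum_u|\vartheta_u|$ has worst-case root mean squared error at least $c/\ln J$. Here and below, $c$ and $C$ denote positive absolute constants.

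**Theorem 5.** Let $M=N\ge12$ and $d=\lfloor\sqrt{M/3}\rfloor$.

(a) The constant $7M^{3/2}$ in Theorem 2 cannot be replaced by any number below $d^3/16$.

(b) For all large $M$ and all $T\ge T_0(M,\nu)$,

$$\frac{c\,\nu M^{3/2}}{\sqrt T\,\ln M}\le\mathcal R(M,T)\le C\nu M^{3/2}\sqrt{\frac{\ln M}{T}}.$$

*Proof:* We build a network in which the walk makes order $M^{3/2}$ steps that do not cancel.

*1) The network.* Put $K=d^2$ and $H=M-2K\ge K$, and let $\Lambda\ge2$. Take twin nodes $u^+,u^-$ of level $\Lambda+u/d$ for $1\le u\le K$. Take nodes $h_r$ of level $\Lambda+d+r-\frac12$ for $1\le r\le H$. Let $s(u)=u-d+1$ for $u\ge d$, and $s(u)=u+1$ otherwise. The pointers are:

- $\sigma(u^\pm)=s(u)^+$.
- $\tau(u^\pm)=(u+d+1)^+$ if $u+d+1\le K$, and $\tau(u^\pm)=h_2$ otherwise.
- $\sigma(h_r)=h_{r-1}$ and $\tau(h_r)=h_{r+1}$, where $h_0$ means $K^+$ and $h_{H+1}$ means node $0$.

These satisfy (2), strictly except between consecutive nodes of $h_1,\dots,h_H$.

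Give arc $(i,\sigma(i))$ level $\ell_i$, and arc $(\tau(i),i)$ level $\ell_i+1$. Give the arcs $(u^\pm,s(u)^-)$ level $\ell_{u^\pm}$, and all remaining arcs level $2$. By (2) and its strictness, these assignments are consistent and (3) holds. They determine numbers $\rho_{ij}\in[1/2,1)$. With $\rho_{ii}=1$, set

$$\gamma_{ij}=\frac{\rho_{ij}}{\rho_{i0}\rho_{0j}}\in[1/2,4],\qquad z_j=\rho_{0j},\qquad x_i=1/\rho_{i0}.$$

The diagonal matching then has exactly these tightnesses, so it is balanced. It is uniquely optimal because no arc is tight.

*2) The walk.* Start at $o=K^+$, and let $w_u=q_{u^+}G_{u^+}$. As $\Lambda\to\infty$, the expected visit counts converge to those of the walk with $p_i=q_i=1/2$, which we now analyze.

Each sojourn among the nodes $u^+$ starts at $u=K$. Record its exit position as $u+d+1>K$. In one step, $u^2$ grows in expectation by at most $4d^2$. Indeed, the growth is $2u+1+d^2$ for $u\ge d$, and the next position is at most $2d$ for $u<d$. The first step exits at $K+d+1$ with probability $1/2$, so the expected total growth is at least $K(d+1)\ge d^3$. A sojourn therefore lasts at least $d/4$ steps on average.

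From $h_2$, the walk reaches $0$ before $K^+$ with probability $2/(H+1)$. The expected number of sojourns is thus $(H+1)/2>d^2/2$. We can fix $\Lambda$ so large that

$$\sum_uw_u\ge d^3/16.\tag{9}$$

*3) The perturbation.* For small $\theta\in\mathbb R^K$, multiply the gains from both twins of $u$ to $s(u)^+$ by $1+\theta_u$, and those to $s(u)^-$ by $1-\theta_u$. The optimal matching is unchanged. By continuity, the maximizing arcs remain among those at $\theta=0$.

The balance equations of two twins have identical right-hand sides, so $z_{u^+}=z_{u^-}$. Hence $z$ solves (4) with $g_{u^\pm s(u)^+}$ multiplied by $1+|\theta_u|$. No $\tau$-pointer uses these arcs, so (5) gives

$$z_o(\theta)=\frac12+\frac12\sum_uw_u|\theta_u|+O(\|\theta\|_\infty^2),\tag{10}$$

where the implied constant depends on $M$. Letting all $\theta_u$ be equal and tend to zero proves (a).

*4) The lower bound in (b).* The chosen pointers are of the kind used in Lemma 3, and each $u^+$ is a chain by itself. Thus $\sum_uw_u^2\le\mathcal E/8\le M^2\le49d^4$. Let $S=\{u:w_u\ge d/32\}$. By (9), $\sum_{u\in S}w_u\ge d^3/32$. The Cauchy–Schwarz inequality then gives $|S|\ge cd^2$.

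Let the samples be Gaussian, with standard deviation $\nu/2$ times the unperturbed rate. This is admissible for $\|\theta\|_\infty\le1/2$. Each $\theta_u$ affects four links. The signed averages of their relative deviations are therefore sufficient statistics, with independent laws $\mathcal N(\theta_u,\eta^2)$, where $\eta=\nu/(4\sqrt T)$.

For $\vartheta\in[-1,1]^S$, put $\theta_u=\eta\beta_u\vartheta_u$ with $\beta_u=d/(32w_u)\le1$, and put $\theta_u=0$ outside $S$. The sufficient statistics can be simulated from $Y\sim\mathcal N(\vartheta,I)$ by adding independent noise to $\eta\beta_uY_u$. By (10),

$$z_o=\frac12+\frac{\eta d}{64}\sum_{u\in S}|\vartheta_u|+O(\nu^2/T).$$

The cited theorem gives $\mathcal R(M,T)\ge c\eta d|S|/\ln|S|-O(\nu^2/T)$. This is the claimed bound for large $T$.

*5) The upper bound in (b).* Let $\hat\alpha$ be the time allocation given by $\Phi(\hat\gamma)$, and let $\xi$ be as in Theorem 3. Then $\|\hat\alpha-\alpha^*\|_\infty\le14M^{3/2}\xi$. This follows from Theorem 2 if $\xi\le1/2$, and is trivial otherwise. Finally, $\mathbb E\xi^2\le C\nu^2(\ln M)/T$. ∎

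**Remark 2.** The lower bounds hold even when the optimal matching is known. They also separate bargaining from competitive pricing. In the CU-optimal stable outcome, $\ln x_m$ is the difference between the optimal assignment values with and without CU $m$ [13, Ch. 8], so it is $2M$-Lipschitz in $\ln\gamma$. The same holds for $\ln z_n$ in the D2D-optimal stable outcome. The balanced outcome lies between these two, yet its worst-case sensitivity is larger by a factor of order at least $\sqrt M$.

## V. Conclusion

We replaced the fixed disagreement point of the cooperative D2D matching game by the users' outside options. Because payment is made in time, the resulting outcome is generically unique. Its worst-case sensitivity is $\Theta(M^{3/2})$, and its minimax learning error from $T$ samples per link is $\nu M^{3/2}/\sqrt T$ for large $T$, up to logarithmic factors. Rebargaining from zero offers reaches accuracy $\varepsilon$ in $O(M^2\log(1/\varepsilon))$ rounds for bounded gains.

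Our bounds count samples per link. Measured in frames, they leave a gap of a factor $N$, which adaptive exploration might close. Binding limits on the time allocation and strategic reporting are not treated here.
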